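\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Llog}{L\log L}
\newcommand{\Lexp}{L_{\exp}}
\newcommand{\bd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lebesgue}{\mathcal{L}}
\newcommand{\cont}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}

\title{An elementary proof of existence and duality\\
for entropically regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport between compact subsets of Euclidean space,
penalized by the entropy of the plan relative to the Lebesgue measure. Clason,
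Lorenz, Mahler, and Wirth showed that this problem is solvable exactly when both
marginals lie in $\Llog$, that a dual problem in $\Lexp$ then has a solution and
the same value, and that every dual solution determines the optimal plan. We give
a short proof of these statements from basic integration theory. We first clip
Fortet's fixed point map at the lower and upper bounds of the Gibbs kernel, so that
its iterates increase to a limit. The two bounds cannot both be active, and
conservation of mass then shows that neither is. All assertions follow from this
fixed point and the equality case of a scalar inequality. No compactness,
contraction estimate, differentiation, or abstract duality theorem is used.
\end{abstract}

\section{Introduction}

In the Kantorovich problem, one is given probability measures $\mu$ and $\nu$ on
compact sets $\Omega_1\subset\R^{n_1}$ and $\Omega_2\subset\R^{n_2}$ together with a
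continuous cost $c$ on $\Omega:=\Omega_1\times\Omega_2$. The task is to minimize
$\int_\Omega c\bd\pi$ over all \emph{plans} $\pi$, that is, over all probability
measures on $\Omega$ with marginals $\mu$ and $\nu$. Optimal plans are often
singular, and \emph{entropic regularization} enforces a density by adding a penalty
term. Clason, Lorenz, Mahler, and Wirth \cite{CLMW} characterized the marginals for
which the penalized problem has a solution and established its duality theory in
Orlicz spaces. The purpose of this note is to prove their theorem by more elementary
means.

\paragraph{Notation and problem statement.}
All functions are taken to be Borel measurable. We write $\lebesgue$ for the Lebesgue
measure, to which ``a.e.''\ refers unless another measure is named. An absolutely
continuous measure is identified with a finite nonnegative version of its density.
We write $x=(x_1,x_2)$ and $(\alpha\oplus\beta)(x)=\alpha(x_1)+\beta(x_2)$, and we
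agree that $\log0=-\infty$, $e^{-\infty}=0$, and $0\cdot(-\infty)=0$.

Fix $\gamma>0$. The only property of the cost that we need, besides measurability, is
that the Gibbs kernel $k:=e^{-c/\gamma}$ satisfies
\begin{equation}\label{eq:bounds}
  0<m\le k\le M<\infty\qquad\text{on }\Omega
\end{equation}
for some constants $m$ and $M$. The primal problem is
\begin{equation}\label{eq:P}\tag{P}
  \inf_{\pi\text{ plan}}F(\pi),\qquad
  F(\pi):=\int_\Omega c\bd\pi+\gamma\int_\Omega\pi(\log\pi-1)\bd x,
\end{equation}
where $F(\pi):=\infty$ if $\pi$ has no density. As in \cite{CLMW}, a minimizer is
understood to have finite value. The dual objective is
\[
  G(\alpha,\beta):=\int_{\Omega_1}\alpha\bd\mu+\int_{\Omega_2}\beta\bd\nu
  -\gamma\int_\Omega e^{(\alpha\oplus\beta-c)/\gamma}\bd x .
\]
We call $\alpha:\Omega_1\to[-\infty,\infty)$ and $\beta:\Omega_2\to[-\infty,\infty)$
an \emph{integrable pair} if $\int|\alpha|\bd\mu$ and $\int|\beta|\bd\nu$ are finite,
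and we consider
\begin{equation}\label{eq:D1}\tag{D$_{L^1}$}
  \sup\{G(\alpha,\beta):(\alpha,\beta)\text{ is an integrable pair}\}.
\end{equation}
To pass to Orlicz spaces, let $\Phi(s):=s$ for $0\le s\le1$ and $\Phi(s):=e^{s-1}$
for $s>1$, and put $\Psi:=\log\Phi$. Then $\Phi$ is a convex increasing bijection of
$[0,\infty)$, and $\Psi(s)\le s$. With the space $\Lexp$ recalled in
Section~\ref{sec:review}, the dual problem of \cite{CLMW} reads
\begin{equation}\label{eq:Dexp}\tag{D$_{\exp}$}
  \sup\{G(\gamma\Psi(u_1),\gamma\Psi(u_2)):0\le u_i\in\Lexp(\Omega_i),\ i=1,2\}.
\end{equation}
Theorem~\ref{thm:main} below contains primal existence, dual existence, strong
duality, and the optimality conditions for these problems
\cite[Thms.~3.3, 4.6, 4.8, Props.~3.4, 4.7, Cor.~4.11]{CLMW}, with no added
hypothesis. The $\Gamma$-limit for $\gamma\to0$ in \cite[Sec.~5]{CLMW} is a separate
result and is not treated here.

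\paragraph{Related work.}
The proof in \cite{CLMW} obtains the primal solution from Fenchel duality. It obtains
the dual solution from coercivity and weak-$*$ lower semi-continuity in $\Lexp$, and
the optimality conditions by differentiating the dual objective. On the other hand,
it is well known that a plan of the form $a(x_1)b(x_2)k(x)$ is optimal under suitable
integrability conditions; see \cite{Csiszar,Nutz}. We use this verification argument
in Lemma~\ref{lem:gap}. We also follow the common practice of working first relative
to $\mu\otimes\nu$; compare \cite[Sec.~1.4]{DMG}. The real difficulty is then to
produce a plan of this form, that is, to solve the Schr\"odinger system.

Solvability of that system under \eqref{eq:bounds} is classical
\cite{Fortet,Sinkhorn,HobbyPyke}, and there are several methods of proof. One can
apply a topological fixed point theorem, as Menon \cite{Menon} did for matrices, or
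show that the associated map contracts Hilbert's projective metric \cite{BLN,CGP}.
One can minimize the entropy and then prove that the minimizer factorizes
\cite{Csiszar,Nutz}. Di~Marino and Gerolin \cite{DMG} maximize the dual objective
using a priori bounds and compactness of the entropic $c$-transform, an approach
recently carried over to integrable costs in \cite{BG}.

Closest to this note is the method of Fortet \cite{Fortet}, as presented by Essid and
Pavon \cite{EP} and by L\'eonard \cite{Leonard}. The map $T$ of
Section~\ref{sec:iteration}, the idea of truncating it to obtain a monotone sequence,
and the use of the mass identity \eqref{eq:mass} to turn an inequality into an
equation all come from there. Fortet truncates the $n$th iterate to $[1/n,1]$. Since
the lower level tends to zero, the central part of his proof is a separate analysis of
the case that the iterates do so as well; see \cite[Sec.~5]{Leonard}. Our contribution
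is to truncate to the \emph{fixed} interval $[m,M]$ and to observe that no function in
the range of $T$ can leave this interval on both sides. The limit is then positive by
construction, and that part of the proof disappears. We are not aware of an earlier
use of this observation. It relies on the lower bound in \eqref{eq:bounds}, which
always holds in the setting of \cite{CLMW}, whereas Fortet's theorem also covers
kernels without such a bound.

Two further works use related devices. Monotone iteration is applied in \cite{GKW} to
finite systems with additional terms for unmatched mass. A normalized iteration is
truncated at fixed levels in the statistical scheme of \cite{BS}, where existence of
the fixed point is taken from \cite{CGP}.

\paragraph{Organization.}
Section~\ref{sec:review} proves the few standard facts on $\Llog$ and $\Lexp$ that we
need. Section~\ref{sec:iteration} contains the new step, the solution of the
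Schr\"odinger system by a clipped iteration. In Section~\ref{sec:duality} we deduce
the main theorem and, as a supplement, strong duality with continuous potentials. The
proofs use none of the works cited above.

\section{Review of the spaces $\Llog$ and $\Lexp$}\label{sec:review}

Let $K$ be one of the sets $\Omega_1$, $\Omega_2$, $\Omega$. A function $u:K\to\R$
belongs to $\Llog(K)$ if $\int_K|u|\log^+|u|\bd x<\infty$, and to $\Lexp(K)$ if
$\int_K\Phi(|u|/\lambda)\bd x\le1$ for some $\lambda>0$. A measure belongs to
$\Llog(K)$ if it has a density in this space. Because $s\log s$ is bounded from below
and $\lebesgue(K)<\infty$, every probability density $\rho$ on $K$ satisfies
\begin{equation}\label{eq:entropy}
  \rho\in\Llog(K)
  \iff\int_K\rho\log\rho\bd x<\infty
  \iff\int_K|\log\rho|\bd\rho<\infty .
\end{equation}
In particular, a plan $\pi$ has $F(\pi)<\infty$ exactly when $\pi\in\Llog(\Omega)$.

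We use Young's inequality in the following form: for $s\in[0,\infty)$ and
$r\in[-\infty,\infty)$,
\begin{equation}\label{eq:young}
  sr\le s(\log s-1)+e^r,\qquad\text{with equality if and only if }s=e^r.
\end{equation}
For $s=0$ this is evident. For $s>0$ it is the inequality $1+z\le e^z$ at
$z=r-\log s$, multiplied by $s$.

The first lemma rests on the same use of Jensen's inequality as
\cite[Lem.~2.11]{CLMW}.

\begin{lemma}\label{lem:marginals}
If some plan $\pi$ lies in $\Llog(\Omega)$, then $\mu\in\Llog(\Omega_1)$ and
$\nu\in\Llog(\Omega_2)$.
\end{lemma}

\begin{proof}
Since $\pi$ has a density, $\lebesgue(\Omega_2)>0$ and $\mu$ has the density
$\int_{\Omega_2}\pi\bd x_2$. Jensen's inequality for $s\log s$ gives
\[
  \mu(x_1)\log\frac{\mu(x_1)}{\lebesgue(\Omega_2)}
  \le\int_{\Omega_2}\pi(x)\log\pi(x)\bd x_2\qquad\text{for a.e.\ }x_1.
\]
Now integrate over $\Omega_1$ and use \eqref{eq:entropy}. The same argument applies
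to $\nu$.
\end{proof}

\begin{lemma}\label{lem:Lexp}
Let $u:K\to[0,\infty)$.
\begin{enumerate}[(i)]
\item If $\int_K\Phi(u)\bd x<\infty$, then $u\in\Lexp(K)$.
\item If $u\in\Lexp(K)$, then $\int_Ku\bd\rho<\infty$ for every probability density
$\rho\in\Llog(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity and $\Phi(0)=0$ give $\Phi(u/\lambda)\le\Phi(u)/\lambda$ for $\lambda\ge1$,
which proves (i). For (ii), choose $\lambda>0$ such that $\Phi(u/\lambda)$ is
integrable. Then so is $e^{u/\lambda}\le e\,(1+\Phi(u/\lambda))$, and
$\rho u/\lambda\le\rho(\log\rho-1)+e^{u/\lambda}$ by \eqref{eq:young}.
\end{proof}

\section{A clipped iteration for the Schr\"odinger system}\label{sec:iteration}

In this section, $\mu$ and $\nu$ are arbitrary probability measures.

\begin{proposition}[a plan of product form]\label{prop:scaling}
There are functions $f:\Omega_1\to[m,M]$ and $g:\Omega_2\to[m/M,M/m]$ such that
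\begin{equation}\label{eq:plan}
  \mathrm{d}\bar\pi(x):=\frac{k(x)}{f(x_1)\,g(x_2)}\bd\mu(x_1)\bd\nu(x_2)
\end{equation}
is a plan.
\end{proposition}

\begin{proof}
For $f:\Omega_1\to[m,M]$, define
\[
  Sf(x_2):=\int_{\Omega_1}\frac{k(x_1,x_2)}{f(x_1)}\bd\mu(x_1),\qquad
  Tf(x_1):=\int_{\Omega_2}\frac{k(x_1,x_2)}{Sf(x_2)}\bd\nu(x_2).
\]
The values of $Sf$ lie in $[m/M,M/m]$. The map $S$ reverses the pointwise order, so
$T$ preserves it. Set
\[
  f_0:\equiv m,\qquad f_{n+1}:=\min\{M,\max\{m,Tf_n\}\}.
\]
Then $f_1\ge f_0$, and by induction $f_{n+1}\ge f_n$ for all $n$. Hence $f_n$
converges pointwise to some $f:\Omega_1\to[m,M]$. Dominated convergence gives first
$Sf_n\to Sf$ and then $Tf_n\to Tf$ pointwise, so that
\begin{equation}\label{eq:clipped}
  f=\min\{M,\max\{m,Tf\}\}.
\end{equation}

Put $g:=Sf$ and $t:=\int_{\Omega_2}g^{-1}\bd\nu$. By \eqref{eq:bounds} we have
$mt\le Tf\le Mt$. If $t\ge1$, then $Tf\ge m$, and \eqref{eq:clipped} gives $f\le Tf$
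everywhere. If $t\le1$, then $Tf\le M$, and \eqref{eq:clipped} gives $f\ge Tf$
everywhere. In both cases $Tf/f-1$ does not change sign. But by Tonelli's theorem,
\begin{equation}\label{eq:mass}
  \int_{\Omega_1}\frac{Tf}{f}\bd\mu=\int_{\Omega_2}\frac{Sf}{g}\bd\nu=1,
\end{equation}
and therefore $Tf=f$ holds $\mu$-a.e. The marginals of $\bar\pi$ are thus
$(Tf/f)\,\mu=\mu$ and $(Sf/g)\,\nu=\nu$.
\end{proof}

\section{Existence and duality in $\Llog$ and $\Lexp$}\label{sec:duality}

It remains to verify that the plan \eqref{eq:plan} and its two factors are optimal.
One lemma serves for the primal and the dual problems alike.

\begin{lemma}[duality gap]\label{lem:gap}
Let $\pi\in\Llog(\Omega)$ be a plan and $(\alpha,\beta)$ an integrable pair. Then
$G(\alpha,\beta)\le F(\pi)$, with equality if and only if
$\pi=e^{(\alpha\oplus\beta-c)/\gamma}$ a.e.
\end{lemma}

\begin{proof}
Put $r:=(\alpha\oplus\beta-c)/\gamma$. Since $\pi$ is a plan and $c$ is bounded, $r$
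is $\pi$-integrable with
$\gamma\int r\bd\pi=\int\alpha\bd\mu+\int\beta\bd\nu-\int c\bd\pi$. Consequently,
\[
  F(\pi)-G(\alpha,\beta)
  =\gamma\int_\Omega\big[\pi(\log\pi-1)+e^r-\pi r\big]\bd x,
\]
where both sides equal $\infty$ if $e^r$ is not integrable. By \eqref{eq:young}, the
integrand is nonnegative and vanishes exactly where $\pi=e^r$.
\end{proof}

\begin{theorem}[existence, strong duality, and optimality conditions]\label{thm:main}
Problem \eqref{eq:P} has a minimizer if and only if $\mu\in\Llog(\Omega_1)$ and
$\nu\in\Llog(\Omega_2)$. For such marginals, the following statements hold.
\begin{enumerate}[(i)]
\item The minimizer $\bar\pi$ is unique, belongs to $\Llog(\Omega)$, and has support
$\supp\mu\times\supp\nu$.
\item Problems \eqref{eq:Dexp} and \eqref{eq:D1} have maximizers, and the values of
both equal $F(\bar\pi)$.
\item If $(u_1,u_2)$ is any maximizer of \eqref{eq:Dexp}, then
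$(\gamma\Psi(u_1),\gamma\Psi(u_2))$ is an integrable pair and maximizes
\eqref{eq:D1}. Moreover,
\begin{equation}\label{eq:product}
  \bar\pi(x)=\Phi(u_1(x_1))\,\Phi(u_2(x_2))\,e^{-c(x)/\gamma}
  \qquad\text{for a.e.\ }x\in\Omega,
\end{equation}
and
\begin{equation}\label{eq:system}
\begin{aligned}
  \Phi(u_1(x_1))\int_{\Omega_2}\Phi(u_2(x_2))\,e^{-c(x)/\gamma}\bd x_2&=\mu(x_1)
    &&\text{for a.e.\ }x_1\in\Omega_1,\\
  \Phi(u_2(x_2))\int_{\Omega_1}\Phi(u_1(x_1))\,e^{-c(x)/\gamma}\bd x_1&=\nu(x_2)
    &&\text{for a.e.\ }x_2\in\Omega_2.
\end{aligned}
\end{equation}
In particular, these two equations hold $\mu$-a.e.\ and $\nu$-a.e., respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition on the marginals is necessary by Lemma~\ref{lem:marginals}. Assume from
now on that it holds. Take $f$, $g$, and $\bar\pi$ from
Proposition~\ref{prop:scaling} and set
\[
  \bar\alpha:=\gamma\log(\mu/f),\qquad\bar\beta:=\gamma\log(\nu/g).
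\]
This pair is integrable by \eqref{eq:entropy}, because $\log f$ and $\log g$ are
bounded. The plan $\bar\pi$ has the density
$e^{(\bar\alpha\oplus\bar\beta-c)/\gamma}$. Hence $\log\bar\pi$ is
$\bar\pi$-integrable, that is, $\bar\pi\in\Llog(\Omega)$. Lemma~\ref{lem:gap} now
yields
\begin{equation}\label{eq:chain}
  G(\alpha,\beta)\le F(\bar\pi)=G(\bar\alpha,\bar\beta)\le F(\pi)
\end{equation}
for every integrable pair $(\alpha,\beta)$ and every plan $\pi$ with $F(\pi)<\infty$.

\emph{(i):} By \eqref{eq:chain}, $\bar\pi$ is a minimizer. By Lemma~\ref{lem:gap}, the
last inequality in \eqref{eq:chain} is strict unless $\pi=\bar\pi$. By
\eqref{eq:plan}, $\bar\pi$ and $\mu\otimes\nu$ have the same null sets and thus the
same support.

\emph{(ii):} By \eqref{eq:chain}, $(\bar\alpha,\bar\beta)$ maximizes \eqref{eq:D1}
with value $F(\bar\pi)$. The functions
\[
  \bar u_1:=\Phi^{-1}(\mu/f),\qquad\bar u_2:=\Phi^{-1}(\nu/g)
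\]
lie in $\Lexp$ by Lemma~\ref{lem:Lexp}\,(i). They satisfy
$\gamma\Psi(\bar u_1)=\bar\alpha$ and $\gamma\Psi(\bar u_2)=\bar\beta$, so they give
the value $F(\bar\pi)$ in \eqref{eq:Dexp}. Let $(u_1,u_2)$ be any admissible pair for
\eqref{eq:Dexp}. Since $\Psi(s)\le s$, Lemma~\ref{lem:Lexp}\,(ii) shows that the
positive parts of $\Psi(u_1)$ and $\Psi(u_2)$ are integrable with respect to $\mu$ and
$\nu$, respectively. So either the objective equals $-\infty$, or
$(\gamma\Psi(u_1),\gamma\Psi(u_2))$ is an integrable pair and the objective is at most
$F(\bar\pi)$ by \eqref{eq:chain}.

\emph{(iii):} For a maximizer, the second of these alternatives holds with value
$F(\bar\pi)$. The pair $(\gamma\Psi(u_1),\gamma\Psi(u_2))$ therefore maximizes
\eqref{eq:D1}, and the equality case of Lemma~\ref{lem:gap} is \eqref{eq:product}.
Integrating \eqref{eq:product} over $x_2$ and over $x_1$ gives \eqref{eq:system},
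since $\bar\pi$ is a plan.
\end{proof}

The duality with continuous potentials \cite[Prop.~3.1]{CLMW}, which is the starting
point of the original proof, was not needed above. It can be recovered afterwards by a
routine approximation like the one in the proof of \cite[Prop.~4.7]{CLMW}.

\begin{corollary}[continuous potentials]
For arbitrary probability measures $\mu$ and $\nu$, the supremum of $G$ over
$\cont(\Omega_1)\times\cont(\Omega_2)$ equals the value of \eqref{eq:P}, whether
finite or not.
\end{corollary}

\begin{proof}
Continuous functions are dense in $L^1(\Omega_1,\mu+\lebesgue)$. Passing to a
subsequence and truncating, we see that each bounded function on $\Omega_1$ is the
$(\mu+\lebesgue)$-a.e.\ limit of uniformly bounded continuous functions, and likewise
on $\Omega_2$. By dominated convergence, we may thus take the supremum over all
bounded pairs instead.

Suppose that both marginals lie in $\Llog$, and let $\alpha_n$ and $\beta_n$ be the
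truncations of $\bar\alpha$ and $\bar\beta$ to $[-n,n]$. Then
$|\alpha_n|\le|\bar\alpha|$ and $e^{\alpha_n/\gamma}\le1+\mu/f$, with analogous bounds
for $\beta_n$. Dominated convergence gives
$G(\alpha_n,\beta_n)\to G(\bar\alpha,\bar\beta)$, and the claim follows from
\eqref{eq:chain}.

Otherwise, the value of \eqref{eq:P} is $\infty$ by Lemma~\ref{lem:marginals}, and by
symmetry we may assume $\mu\notin\Llog(\Omega_1)$. If $\mu(N)>0$ for a Lebesgue null
set $N$, put $\alpha_n:=n\mathbf{1}_N$. If instead $\mu$ has a density, put
$\alpha_n:=\gamma\min\{n,\log^+\mu\}$. In both cases
$\int\alpha_n\bd\mu\to\infty$, while
$\int_{\Omega_1}e^{\alpha_n/\gamma}\bd x_1\le\lebesgue(\Omega_1)+1$. Since $k\le M$,
it follows that $G(\alpha_n,0)\to\infty$.
\end{proof}

\section{Conclusion}

For a bounded cost, the existence and duality theory of entropically regularized
transport reduces to one increasing sequence of functions with values in $[m,M]$ and
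to Young's inequality. The plan is constructed without any assumption on the marginals.
Their entropy enters only afterwards, when it decides whether this plan has finite
energy. The construction does use that there are exactly two marginals, since $T$
preserves order by being the composition of two order-reversing maps. It would be
interesting to find an equally elementary argument for three or more marginals.

\end{document}
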